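\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Spontaneous oscillations and the large depth limit\\ of trained ReLU residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep residual network with smooth activation, whose layers are identical at initialization, remains the discretization of a neural ordinary differential equation (ODE) during training. We show that for the ReLU activation this property fails, at every width, on an open set of data and weight-tied initializations. At depth $L$, gradient descent with step size $\eta$ splits the layers into two interleaved families in finite time, and the number of jumps of fixed size between consecutive layers is at least of order $1/(\eta+1/L)$. No subsequence of the weights converges, and every limiting vector field needs more neurons than the residual block has. We then describe the limit for arbitrary data. Along subsequences it is a neural ODE with measure-valued weights, which follow a conservative gradient flow and satisfy an exact energy identity.
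\end{abstract}

\section{Introduction}

\subsection{General context}

A residual network of depth $L$ and width $m$ maps $x\in\RR^d$ to $h_L$ through the recursion
\begin{equation}\label{eq:resnet}
h_0=x,\qquad h_{k+1}=h_k+\frac1L\,V_k\,\sigma(W_kh_k),\qquad 0\le k<L,
\end{equation}
where $\theta_k=(V_k,W_k)\in\Theta:=\RR^{d\times m}\times\RR^{m\times d}$ and $\sigma$ acts entrywise. If $\theta_{\lfloor Ls\rfloor}$ converges to a function $(V(s),W(s))$ as $L\to\infty$, the hidden states converge to the solution of the neural ODE \cite{chen} of width $m$,
\begin{equation}\label{eq:node}
\partial_sH(s)=V(s)\,\sigma(W(s)H(s)),\qquad s\in[0,1].
\end{equation}
Regularity of the weights across depth is what justifies memory-free backpropagation \cite{sander} and certain depth-independent generalization bounds \cite{marion23}. The weights are produced by training, so this regularity has to be proved.

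Marion, Wu, Sander and Biau \cite{marion24} proved it for activations of class $C^2$. They start from a \emph{weight-tied} initialization, $V_k=0$ and $W_k=W$ with $W$ Gaussian. They show that, on any bounded interval of training time, clipped gradient flow keeps $|\theta_{k+1}-\theta_k|=O(1/L)$ and the weights converge uniformly to those of an equation \eqref{eq:node}. In this paper $\sigma(z)=z_+$ is the ReLU activation.

\subsection{Regularity of trained weights across depth}

The smoothness assumption in \cite{marion24} cannot simply be removed: their Appendix D sketches a scalar ReLU network which loses its regularity. In that example the initial weights alternate in sign, at distance $O(1/L)$ from the kink of $\sigma$. The oscillation is thus present from the start and is amplified by training. A tied Gaussian initialization has no such seed, and almost surely no nonzero input lies on a kink. One may then hope that the kink only matters on a null set, as it does for the correctness of backpropagation \cite{bolte}.
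\begin{center}
For almost all data and tied initializations,\\ do trained ReLU residual networks converge to an equation of the form \eqref{eq:node}?
\end{center}
The answer is negative. Theorem \ref{th:osc} gives an open set of data and tied initializations on which, over an interval of depths, the layers split into two families that alternate at the scale $\eta+1/L$. For $\eta\le 1/L$, the total variation of the weights across depth is of order $L$, the largest possible for bounded weights. For smooth activations it is of order one. Moreover the limiting hidden states solve no equation \eqref{eq:node} of width $m$, even with merely measurable weights (Corollary \ref{cor:width}).

The mechanism is the following. One training sample is initially inactive in all layers, and its preactivation reaches zero tangentially during training. A layer in which it crosses zero receives an additional gradient of order one and moves away. A layer in which it narrowly fails to cross receives nothing. Each crossing lowers the preactivation in the following layers. Read along the depth, this feedback is a relay with square root damping, a one-sided relative of the super-twisting algorithm of sliding mode control \cite{levant}. It reaches a sliding regime at finite depth, and from there on about half of the layers cross. Since this regime is attracting, the phenomenon survives perturbations of the data.

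\subsection{Describing the large depth limit}

Once \eqref{eq:node} is excluded, a larger class of limits is needed.
\begin{center}
What is the large depth limit of training, and is it still a descent dynamics?
\end{center}
Theorem \ref{th:limit} answers this for all data and all bounded initializations. Along subsequences, the weights at each depth converge to a probability measure, and the hidden states follow the averaged vector field. The velocity of the weights lies in the closed convex hull of the negative adjoint gradients, and the loss decreases at exactly the rate of a gradient flow. This also bounds the weights uniformly in depth without gradient clipping.

\subsection{Related work}

Preservation of the ODE structure under training was proved for linear blocks in \cite{sander} and for smooth nonlinear blocks in \cite{marion24}, the closest work to ours. Irregular trained weights for ReLU networks are reported in the experiments of \cite{cohen,marion24}. We know of no earlier proof that training creates oscillations from identical layers, or that it increases the width of the limit.

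Young measures describe limits of residual networks in approximation theory \cite{ema}. Measure-valued training dynamics appear in \cite{lu,ding,barboni} for infinitely wide blocks, and in \cite{chizat,chaintron} for blocks of any width with independent random layers. These analyses of training assume smooth activations, and the measure is inherited from the initialization. In Theorem \ref{th:osc} the initial measure is a Dirac mass.

Conservative gradients were introduced in \cite{bolte}. Marx and Pauwels \cite{marx} proved that the nonsmooth adjoint method for an ODE gives a conservative gradient with respect to finitely many parameters. Our Lemma \ref{lem:chain} is the version for measure-valued weights, and its proof uses their Fubini argument and their integration by parts. Square root effects at tangential contacts are classical in nonsmooth dynamics \cite{nordmark}, as is finite-time convergence of homogeneous relay systems \cite{levant}. We also use the monotonicity of maximizers of supermodular functions \cite{topkis}.

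\subsection{Organization}

Section \ref{sec:def} defines the discrete and continuous dynamics. Section \ref{sec:prelim} constructs a tangential contact and expands gradient descent near it. The oscillations are established in Section \ref{sec:osc} and the general limit in Section \ref{sec:limit}. Section \ref{sec:cons} combines the two. Appendix \ref{sec:app} contains a Taylor expansion and a lemma on relay systems.

\section{Notation and definitions}\label{sec:def}

\paragraph{Notation.} We write $|\cdot|$ for Euclidean and Frobenius norms. For $z\in\RR^m$, $\partial\sigma(z)$ is the set of diagonal matrices whose $j$-th entry is $1$ if $z_j>0$, is $0$ if $z_j<0$, and lies in $[0,1]$ if $z_j=0$. Neuron $j$ consists of the column $v^j$ of $V$ and the row $w^j$ of $W$, both seen as vectors of $\RR^d$. Depth is denoted by $s$ and training time by $t$. We set
\[
s_k=\frac kL,\quad \eps=\eta+\frac1L,\quad \nabla_sX_k=L(X_{k+1}-X_k),\quad \nabla_tX(t)=\frac{X(t+\eta)-X(t)}{\eta}.
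\]

\paragraph{Gradient descent.} The data are $(x_i,y_i)\in\RR^d\times\RR^d$, $1\le i\le n$. The hidden states of $x_i$ are $h_{i,k}$, and the loss is $\frac12\sum_i|h_{i,L}-y_i|^2$. Backpropagation, with the usual convention $\sigma'(0)=0$, computes $\alpha_{i,k}=\mathrm{diag}(\one\{W_kh_{i,k}>0\})$ and
\[
p_{i,L}=h_{i,L}-y_i,\qquad p_{i,k}=p_{i,k+1}+\tfrac1LW_k^\top\alpha_{i,k}V_k^\top p_{i,k+1}.
\]
With $g(\theta,h,p,\alpha)=(p\,\sigma(Wh)^\top,\ \alpha V^\top p\,h^\top)$, gradient descent reads
\begin{equation}\label{eq:gd}
\nabla_t\theta_k=-G_k,\qquad G_k=\sum_{i=1}^ng(\theta_k,h_{i,k},p_{i,k+1},\alpha_{i,k}),\qquad t\in\eta\NN .
\end{equation}
Away from kinks, $G_k$ is $L$ times the gradient of the loss in $\theta_k$, which is the scaling of \cite{marion24}. A solution of \eqref{eq:gd} is called a \emph{run}. It is \emph{tied} if $\theta_k(0)=\theta^0$ for all $k$.

\paragraph{The linear flow.} Suppose that all neurons are active on $x_1,\dots,x_{n-1}$ and inactive on $x_n$. Then \eqref{eq:gd} is an Euler scheme, in both $s$ and $t$, for
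\begin{equation}\label{eq:lin}
\partial_t\theta=\cA(\Gamma)\theta:=-(\Gamma W^\top,\,V^\top\Gamma),\qquad \Gamma=\sum_{i<n}p_ih_i^\top,
\end{equation}
where $\partial_sh_i=VWh_i$, $h_i(0)=x_i$, and $\partial_sp_i=-(VW)^\top p_i$, $p_i(1)=h_i(1)-y_i$. We call \eqref{eq:lin} the \emph{linear flow}. It does not depend on $(x_n,y_n)$, and it satisfies
\begin{equation}\label{eq:Gs}
\partial_s\Gamma=\cB(\Gamma,\theta):=\Gamma(VW)^\top-(VW)^\top\Gamma .
\end{equation}
For every $r$, \eqref{eq:lin} is a smooth ODE in the Banach space $C^r([0,1],\Theta)$. For small times, its solution from a constant $\theta^0$ therefore has as many derivatives in $(s,t,\theta^0)$ as we shall need.

\paragraph{Relaxed neural ODEs.} Let $\pi$ be a probability measure on the pairs $\omega=(r,\theta(\cdot))\in[0,1]\times C([0,T],\Theta)$. We call it \emph{admissible} if its first marginal is the Lebesgue measure and it is carried by uniformly bounded, uniformly Lipschitz paths. Writing $\pi=dr\otimes\pi_r$, the \emph{relaxed neural ODE} at time $t$ is
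\begin{equation}\label{eq:relaxed}
\partial_sH=F_{s,t}(H),\qquad F_{s,t}(h)=\int V(t)\,\sigma(W(t)h)\,d\pi_s .
\end{equation}
Let $H_i(s,t)$ be its solution from $x_i$, and let $R(t)=\frac12\sum_i|H_i(1,t)-y_i|^2$. For fixed $t$ and measurable selections $\alpha_i(\omega)\in\partial\sigma(W(t)H_i(r,t))$, let $P_i$ solve
\begin{equation}\label{eq:adj}
P_i(s)=H_i(1,t)-y_i+\int_{\{r\ge s\}}W(t)^\top\alpha_i(\omega)V(t)^\top P_i(r)\,d\pi(\omega).
\end{equation}
The functions $\omega\mapsto\sum_ig(\theta(t),H_i(r,t),P_i(r),\alpha_i(\omega))$ so obtained are the \emph{adjoint gradients}. They form a bounded set $\cD(t)\subset L^2(\pi;\Theta)$.

\section{Preliminary results}\label{sec:prelim}

We first build a linear flow along which the last sample touches a kink tangentially.

\begin{proposition}[A tangential contact]\label{prop:contact}
Let $d\ge6$, $n\ge7$, $m\ge1$ and $T>0$. There exist data, an initialization $\theta^0=(0,W^0)$ and $t_*\in(0,T)$ such that the linear flow $\bar\theta$ is defined beyond $t_*$ and has the following properties.
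\begin{enumerate}
\item[(G1)] On $[0,1]\times[0,t_*]$, $\bar w^j\cdot\bar h_i>0$ for all $j$ and $i<n$, and $\bar w^j\cdot x_n<0$ for $j\ge2$.
\item[(G2)] The function $\bar z=\bar w^1\cdot x_n$ is negative on $[0,1]\times[0,t_*]$, except at $(0,t_*)$. There $\bar z$ and its gradient vanish, and
\[
\partial_t^2\bar z=-a,\quad\partial_s\partial_t\bar z=b,\quad\partial_s^2\bar z=-c,\qquad a,b,c>0,\quad ac<b^2<2ac.
\]
\item[(G3)] At $(0,t_*)$, the numbers $\beta=-\bar w^1\cdot\bar v^1$ and $\gamma=|x_n|^2\,\bar v^1\cdot(y_n-x_n)$ are positive, and $\kappa:=\beta\gamma=2(b^2-ac)/b$.
\item[(G4)] At $(0,t_*)$, the $\bar w^j$ span $m$ distinct lines, and there is $\varphi\in\RR^d$ with $\varphi\cdot\bar v^j>0$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat $d=6$ and $n=7$. Indeed, one may add zero coordinates, and replacing a sample by $N$ copies scaled by $N^{-1/2}$ leaves $\Gamma$ unchanged.

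Assume first $m=1$. Take the six samples, the initialization $(0,u)$ and the vectors $\xi_j$ of Lemma \ref{lem:taylor}. For small $t_*$ and $q\in\RR^3$, put
\[
x_n=\xi_4+q_3t_*\xi_3+q_2t_*^2\xi_2+q_0t_*^4\xi_0 .
\]
As $t_*\to0$, the function $t_*^{-4}\bar z(s,t_*r)$ converges in $C^2([0,1]^2)$, uniformly for bounded $q$, to
\[
q_0+q_2r^2+q_3sr^3+r^4\big(-\tfrac{\hat a}8+\hat bs-\tfrac{\hat c}2s^2\big).
\]
For $(q_0,q_2,q_3)=(-\hat a/8,\hat a/4,-\hat b)$ this polynomial is
\[
Q(s,r)=-\tfrac{\hat a}{8}(1-r^2)^2-\hat b\,sr^3(1-r)-\tfrac{\hat c}2s^2r^4 .
\]
It is negative on $[0,1]^2$ except at $(0,1)$. At that point $Q$ and $\nabla Q$ vanish and $(\partial_r^2Q,\partial_s\partial_rQ,\partial_s^2Q)=(-\hat a,\hat b,-\hat c)$, with $\hat b^2=\frac32\hat a\hat c$.

The first order jets of $1$, $r^2$, $sr^3$ at $(0,1)$ are linearly independent. Hence a correction of $q$, tending to $0$ with $t_*$, makes $\bar z$ and its gradient vanish exactly at $(0,t_*)$. For the same reason $\bar w,\partial_s\bar w,\partial_t\bar w$ are linearly independent at that point. In a fixed neighborhood of $(0,1)$ in $[0,1]^2$, negativity follows from Taylor's formula and the signs of the three second derivatives. Elsewhere it follows from uniform convergence. This gives (G2). For small $t_*$, (G1) follows from $u\cdot x_i>0$, and $\beta=-\lambda t_*+O(t_*^2)>0$.

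Now let $m\ge2$ and call $x$ the input just constructed. It is close to $\xi_4$, which is nonzero and orthogonal to $u$, so it is not collinear with $u$. Initialize $w^j=(u-\zeta_jx)/\sqrt m$, with $0=\zeta_1<\dots<\zeta_m$. If all $\zeta_j$ were zero, each neuron would follow the previous solution divided by $\sqrt m$. For small $\zeta_m$, the linear independence above thus gives $x_n$ close to $x$ for which (G2) holds, and the other strict inequalities persist.

All neurons solve the same linear equation $\partial_t(v,w)=-(\Gamma w,\Gamma^\top v)$ with $v(0)=0$. So $\bar w^j(s,t)=\Psi(s,t)\bar w^j(s,0)$ with $\Psi=I+O(t_*^2)$. It follows that
\[
\bar w^j\cdot x_n=\bar z-\zeta_jm^{-1/2}\,x_n\cdot\Psi x<0\qquad(j\ge2),
\]
and that the $\bar w^j$ span distinct lines. The $\bar v^j(0,t_*)$ are close to a common nonzero vector, which gives (G4).

Finally, $y_n$ has played no role so far. Since $\bar v^1(0,t_*)\ne0$, it can be chosen to give $\gamma$ the value required in (G3).
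\end{proof}

We fix this configuration and set $\nu=b^2/a-c$. By (G2) and (G3),
\begin{equation}\label{eq:const}
\nu>0,\qquad 0<\kappa<b,\qquad b\kappa/a=2\nu .
\end{equation}

\paragraph{Conventions.} Let $\delta>0$ be small. We consider tied runs whose data and initialization are within $\iota(\delta)$ of those of Proposition \ref{prop:contact}, and for which $\eps\le\iota(\delta)$. The number $\iota(\delta)\in(0,\delta^3]$ is chosen in the next proof. Runs are stopped at the end of the window
\[
\cT=\eta\NN\cap[t_*-\delta,t_*+\delta].
\]
Until the end of Section \ref{sec:osc}, the constants $C$ and $O(\cdot)$ depend only on the fixed configuration. The symbol $o(1)$ denotes a quantity bounded in norm by a function of $\delta$ alone, which tends to $0$ with $\delta$.

We write $(v_k,w_k)$ for the first neuron of layer $k$, and
\[
e_k=h_{n,k},\qquad z_k=w_k\cdot e_k,\qquad\chi_k=\one\{z_k>0\}.
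\]
Layer $k$ \emph{fires} at the first time $\tau_k$ for which $z_k>0$, with $\tau_k=\infty$ if there is none. For $B\subset\RR$, let
\[
\Lambda_kB=\tfrac1L\#\{j<k:\tau_j\in B\},\qquad\Lambda=\Lambda_L .
\]
With $\Gamma_k=\sum_{i<n}p_{i,k+1}h_{i,k}^\top$ computed along the run, define
\begin{align*}
\nabla_t\tilde\theta_k&=\cA(\Gamma_k)\tilde\theta_k,&\tilde\theta_k(0)&=\theta^0,\\
\nabla_t\hat\theta_k&=\cA(\Gamma_k)\hat\theta_k+\cA\big(\cB(\Gamma_k,\tilde\theta_k)\big)\tilde\theta_k,&\hat\theta_k(0)&=0 .
\end{align*}
Thus $\tilde\theta_k$ is a copy of layer $k$ which ignores the last sample, and $\hat\theta_k$ is a regular substitute for $\nabla_s\tilde\theta_k$. Let $\tilde w_k$ and $\hat w_k$ be their components $w^1$, and put
\[
Z_k=\tilde w_k\cdot e_k,\qquad D_k=\hat w_k\cdot e_k .
\]

\begin{lemma}[Expansion near the contact]\label{lem:exp}
If $\iota(\delta)$ is small enough, there is $\bar s=\bar s(\delta)=o(1)$, with $\bar s\ge a\delta/b$, such that only layers with $s_k\le\bar s$ fire, and only after time $t_*-\delta/2$. One has $Z_k(t)=z_k(t)$ for $t\le\tau_k$. Whenever $s_k\le\bar s$ and all times involved are in $\cT$, one has $\chi_k(t)=\one\{\tau_k\le t\}$ and
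\begin{align}
\nabla_tz_k&=\gamma\chi_k+o(1),\label{P0}\\
\nabla_t\nabla_sZ_k&=b-\kappa\chi_k+o(1),\label{P1}\\
\nabla_tD_k&=b+o(1),\qquad\nabla_sD_k=-c+o(1),\label{P2}\\
\nabla_sZ_k&=D_k-(\kappa+o(1))(t-\tau_k)_++o(1)(t-\tau_{k+1})_++O(\eps),\label{P3}
\end{align}
and, for $t\le t'$,
\begin{equation}\label{P4}
\nabla_tZ_k(t')-\nabla_tZ_k(t)=-a(t'-t)-\kappa\Lambda_k(t,t']+o(1)\big(t'-t+\Lambda(t,t'+\eta]\big).
\end{equation}
For the first layer,
\begin{equation}\label{P5}
\begin{gathered}
Z_0=-\tfrac a2(t-t_*)^2+o(1)\delta^2,\\
\nabla_tZ_0=-a(t-t_*)+o(1)\delta,\qquad D_0=b(t-t_*)+o(1)\delta .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Barred functions are evaluated at $(s_k,t)$.

\emph{Step 1: localization.} On $[0,t_*-\delta/2]$ the preactivations in (G1) and (G2) are bounded away from zero. As long as the run has the same signs, it is an Euler scheme for \eqref{eq:lin}, and by the discrete Gr\"onwall lemma its error tends to $0$ with $\iota(\delta)$. For small $\iota(\delta)$ the signs therefore agree on this whole interval. In the remaining time the weights move by $O(\delta)$. Hence, at all times,
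\begin{equation}\label{eq:close}
\theta_k=\bar\theta+o(1),\qquad e_k=x_n+o(1),\qquad z_k=\bar z+o(1).
\end{equation}
The signs in (G1) persist, so $\Gamma_k=\bar\Gamma+o(1)$. By (G2), only layers of depth $o(1)$ can fire, which gives $\bar s$. Equation \eqref{eq:gd} is now $\nabla_t\theta_k=\cA(\Gamma_k)\theta_k$, plus the following term in the components $(v^1,w^1)$:
\begin{equation}\label{eq:kick}
-\chi_k\big(z_k\,p_{n,k+1},\ (v_k\cdot p_{n,k+1})\,e_k\big).
\end{equation}
Thus $|\theta_k-\tilde\theta_k|\le C(t-\tau_k)_+$, and $Z_k=z_k$ up to time $\tau_k$.

\emph{Step 2: the regular part.} The differences $\nabla_th_{i,k}$ and $\nabla_tp_{i,k}$, $i<n$, solve linear recursions in $k$ whose sources are linear in $\nabla_t\theta_k/L$. We have $\nabla_t\theta_k=\partial_t\bar\theta+o(1)$, except on a fraction $o(1)$ of the layers, where it is bounded. So $\nabla_t\Gamma_k=\partial_t\bar\Gamma+o(1)$. The forward and backward recursions also give the identity
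\begin{equation}\label{eq:Gk}
\nabla_s\Gamma_k=\Gamma_k(V_kW_k)^\top-(V_{k+1}W_{k+1})^\top\Gamma_{k+1},
\end{equation}
so that $\nabla_s\Gamma_k=\partial_s\bar\Gamma+o(1)$ by \eqref{eq:Gs}.

Each of $\tilde\theta_k$, $\nabla_s\tilde\theta_k$, $\hat\theta_k$, $\nabla_s\hat\theta_k$ solves a recursion $\nabla_tX=\cA(\Gamma_k)X+\text{source}$. The source is a polynomial in $\Gamma$, $\nabla_s\Gamma$ and the preceding quantities of this list, at layers $k$ and $k+1$. We compare these recursions with \eqref{eq:lin} and its first two derivatives in $s$. By Gr\"onwall's lemma, the four quantities are within $o(1)$ of
\[
\bar\theta,\qquad\partial_s\bar\theta,\qquad\partial_s\bar\theta,\qquad\partial_s^2\bar\theta,
\]
and their time differences are within $o(1)$ of the corresponding time derivatives. The estimate on $\nabla_t\Gamma_k$ gives in addition $\nabla_t^2\tilde\theta_k=\partial_t^2\bar\theta+o(1)$.

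By \eqref{eq:Gk} and Step 1, $\nabla_s\Gamma_k=\cB(\Gamma_k,\tilde\theta_k)+O(\eps+(t-\tau_k)_++(t-\tau_{k+1})_+)$. Subtracting the recursions for $\nabla_s\tilde\theta_k$ and $\hat\theta_k$ and summing in time,
\begin{equation}\label{eq:hat}
|\nabla_s\tilde\theta_k-\hat\theta_k|\le C\big(\eps+(t-\tau_k)_+^2+(t-\tau_{k+1})_+^2\big).
\end{equation}

\emph{Step 3: first differences for the last sample.} We have
\begin{equation}\label{eq:e}
e_k=x_n+\frac1L\sum_{j<k}v_j\sigma(z_j).
\end{equation}
Only a fraction $o(1)$ of the terms is nonzero, and each is Lipschitz in time. So $\nabla_te_k=o(1)$. Likewise $p_{n,k}=x_n-y_n+o(1)$, and $\nabla_se_k=v_k\sigma(z_k)=o(1)$. With Step 2 this proves \eqref{P2}.

For $s_k\le\bar s$ and $t\in\cT$ we have $\partial_t\bar z=o(1)$, so \eqref{eq:kick} gives \eqref{P0}. A layer which has fired therefore stays active, and $z_k(\tau_k)=o(1)\eta$. Consequently
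\[
\nabla_t\sigma(z_k)=\gamma\chi_k+o(1),\qquad\sigma(z_k)=(\gamma+o(1))(t-\tau_k)_++O(\eta).
\]
Now use
\[
\nabla_sZ_k=\nabla_s\tilde w_k\cdot e_k+(\tilde w_{k+1}\cdot v_k)\,\sigma(z_k),\qquad\tilde w_{k+1}\cdot v_k=-\beta+o(1).
\]
Together with \eqref{eq:hat} this gives \eqref{P3}. Applying $\nabla_t$ to it gives \eqref{P1}.

\emph{Step 4: second differences in time.} Fix $t$ and put $\mu=\eta+\Lambda\{t+\eta,t+2\eta\}$ and $X=\max_k\eta|\nabla_t^2e_k(t)|$. The value of $\eta\nabla_t^2(v_j\sigma(z_j))(t)$ depends on the firing time of layer $j$:
\begin{itemize}
\item it is $0$ if $\tau_j>t+2\eta$, and $o(1)$ if $\tau_j=t+2\eta$;
\item it is $\gamma\,\bar v^1(0,t_*)+o(1)$ if $\tau_j=t+\eta$;
\item it is $O(\mu+X)$ if $\tau_j\le t$.
\end{itemize}
The first two items follow from Step 3. In the last case $v_j\sigma(z_j)=v_jw_j^\top e_j$ at the three times involved. At $t$ and $t+\eta$, $\nabla_t\theta_j$ is the same polynomial of $(\Gamma_j,\theta_j,e_j,p_{n,j+1})$. Between these times the first three arguments change by $O(\eta)$. The last changes by $O(\mu)$, because $\chi_i$ changes only if $\tau_i=t+\eta$. Hence $\eta\nabla_t^2\theta_j=O(\mu)$, which gives the third item.

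Inserting these values in \eqref{eq:e} gives $X\le C\mu+o(1)X$. So $X\le C\mu$, and then
\[
\eta\nabla_t^2e_k=\gamma\,\bar v^1(0,t_*)\,\Lambda_k\{t+\eta\}+o(1)\mu .
\]
By the discrete Leibniz rule and Steps 2 and 3, $\nabla_t^2Z_k=-a+o(1)+\tilde w_k\cdot\nabla_t^2e_k$. Summing in time proves \eqref{P4}.

Finally $e_0=x_n$, so $\nabla_t^2Z_0=-a+o(1)$ on $\cT$. No layer has fired at the first point of $\cT$. By convergence of the Euler scheme, we may take $\iota(\delta)$ so small that $Z_0,\nabla_tZ_0,D_0$ are within $\delta^3$ of $\bar z,\partial_t\bar z,\partial_s\bar z$ at that point. Summing from there gives \eqref{P5}.
\end{proof}

\section{Oscillation of the trained weights}\label{sec:osc}

We can now prove the main result. Recall that $z_k$ is the preactivation of the last sample in the first neuron of layer $k$.

\begin{theorem}\label{th:osc}
Let $d\ge6$, $n\ge7$, $m\ge1$ and $T>0$. There exist an open set $\mathcal U$ of data and initializations $\theta^0$, containing a point with $V^0=0$, nonempty open intervals $I\subset(0,T)$ and $J\subset(0,1)$, and constants $c_0,K,\eps_0>0$ such that every tied run from $\mathcal U$ with $\eps=\eta+1/L\le\eps_0$ has the following properties.
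\begin{enumerate}
\item[(i)] The layers with $s_k\in J$ form two families. At all $t\in I\cap\eta\NN$, one has $z_k(t)\ge c_0$ in the first family and $z_k(t)\le0$ in the second.
\item[(ii)] If $s_k,s_l\in J$ and $s_l-s_k\ge K\eps$, each family contains at least one third of the layers $k,\dots,l-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the conventions of Section \ref{sec:prelim}. Let $\cK=\{k:s_k\le a\delta/(4b)\}$. For $k\in\cK$, choose a maximizer $t_k$ of $Z_k$ on $\cT$ and set
\begin{gather*}
M_k=Z_k(t_k),\qquad Y_k=D_k(t_k),\qquad\ell_k=(t_k-\tau_k)_+,\\
\rho_k=\one\{M_k>0\},\qquad N_k=\big(\tfrac12Y_k^2+\nu|M_k|\big)^{1/2}+\eps .
\end{gather*}
Since $Z_k=z_k$ up to time $\tau_k$, layer $k$ fires if and only if $\rho_k=1$, and in that case $\tau_k\le t_k$. We shall show that $(M_k,Y_k,\ell_k)$ is a relay system in the sense of Lemma \ref{lem:relay}.

\emph{Step 1: the maximizers are ordered.} By \eqref{P1} and $\kappa<b$, the difference $Z_{k+1}-Z_k$ is strictly increasing in time. Hence $t_{k+1}\ge t_k$. By \eqref{P5},
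\begin{equation}\label{eq:N0}
t_0=t_*+o(1)\delta,\qquad N_0=o(1)\delta .
\end{equation}
By \eqref{P1} and \eqref{P5}, $\nabla_tZ_k(t)\le-a(t-t_*)+a\delta/4+o(1)\delta$ for $k\in\cK$. So $|t_k-t_*|\le\delta/2$. In particular $t_k$ is interior to $\cT$, and
\begin{equation}\label{eq:fo}
\nabla_tZ_k(t_k)\le0\le\nabla_tZ_k(t_k-\eta).
\end{equation}

\emph{Step 2: few layers fire near a maximizer.} We first count earlier layers. For $l\in\cK$ and any real $t\le t_l$, we claim that
\begin{equation}\label{eq:behind}
\Lambda_l[t,t_l]\le C(t_l-t+\eps)+o(1)\Lambda[t,t_l+\eta].
\end{equation}
Let $j\le l$ be the first layer with $t_j\ge t$. No layer before $j$ fires at or after $t$, so $\Lambda_l[t,t_l]\le s_l-s_j$. For the same reason, the term $\Lambda_j$ vanishes when \eqref{P4} is applied to layer $j$ between $t_j-\eta$ and $t_l$. Combining this with \eqref{P1} at time $t_l$, and with \eqref{eq:fo},
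\[
0\ge\nabla_tZ_l(t_l)-\nabla_tZ_j(t_j-\eta)\ge\tfrac{b-\kappa}2(s_l-s_j)-C(t_l-t+\eta)-o(1)\Lambda[t,t_l+\eta].
\]
This proves \eqref{eq:behind}.

We next count later layers. Let $k\in\cK$ and $r\ge\eta$, and let $j>k$ be any layer with $|\tau_j-t_k|\le r$. Put $\Delta=s_j-s_k$. Sum \eqref{P3} over the layers $k\le i<j$ at time $t=\tau_j$. Because $(t-\tau_j)_+=0$, the terms involving firing times have a nonpositive sum. By \eqref{P2}, $D_i(\tau_j)\le Y_k+Cr-\frac c2(s_i-s_k)$. Therefore
\[
0<Z_j(\tau_j)\le M_k+C(N_k+r)\Delta-\tfrac c4\Delta^2,
\]
which forces $\Delta\le C(N_k+r)$.

Layers $j<k$ do not fire after $t_k$, so they are counted by \eqref{eq:behind} with $l=k$ and $t=t_k-r$. Adding the two counts and absorbing the $o(1)$ term in the left-hand side, we get
\begin{equation}\label{eq:count}
\Lambda[t_k-r,t_k+r]\le C(N_k+r).
\end{equation}
Since $N_k\ge\eta$, this holds for all $r\ge0$.

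\emph{Step 3: the equation for $Y$.} Let $k\le l$ in $\cK$, and put
\[
r=t_l-t_k,\qquad\Delta=s_l-s_k,\qquad\Sigma=\frac1L\sum_{k\le j<l}\rho_j .
\]
Apply \eqref{P4} to layer $l$ between $t_l-\eta$ and $t_l$. Bound $\Lambda_l\{t_l\}$ by \eqref{eq:behind}, and $\Lambda[t_l,t_l+\eta]$ by \eqref{eq:count}. With \eqref{eq:fo} this gives
\begin{equation}\label{eq:small}
|\nabla_tZ_l(t_l)|\le o(1)(N_k+r)+C\eps,
\end{equation}
and the case $l=k$ bounds $\nabla_tZ_k(t_k)$.

No layer before $k$ fires after $t_k$, and $\chi_j(t_l)=\rho_j$ for $j<l$. So \eqref{P4} with \eqref{eq:count}, and \eqref{P1}, give respectively
\begin{align*}
\nabla_tZ_k(t_l)-\nabla_tZ_k(t_k)&=-ar+o(1)(N_k+r),\\
\nabla_tZ_l(t_l)-\nabla_tZ_k(t_l)&=b\Delta-\kappa\Sigma+o(1)\Delta .
\end{align*}
Adding these, using \eqref{eq:small} and absorbing $o(1)r$,
\begin{equation}\label{eq:time}
a(t_l-t_k)=b\Delta-\kappa\Sigma+o(1)(N_k+\Delta)+O(\eps).
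\end{equation}
By \eqref{P2}, $Y_l-Y_k=br-c\Delta+o(1)(r+\Delta)$. With \eqref{eq:time} and \eqref{eq:const} we obtain
\begin{equation}\label{eq:R1}
Y_l-Y_k=\nu(\Delta-2\Sigma)+o(1)(N_k+\Delta)+O(\eps).
\end{equation}

\emph{Step 4: the damping term.} Suppose that $\rho_k=1$. For $\tau_k-\eta\le t\le t_k-\eta$, the estimates \eqref{P4}, \eqref{eq:count} and \eqref{eq:small} give
\[
a(t_k-t)-o(1)(N_k+\ell_k)-C\eps\le\nabla_tZ_k(t)\le C(N_k+\ell_k).
\]
Sum the left inequality from $\tau_k$, where $Z_k>0$. This gives
\[
M_k\ge\tfrac a2\ell_k^2-\ell_k\big(o(1)(N_k+\ell_k)+C\eps\big),
\]
which implies the upper bound in \eqref{eq:R3} below, and in particular $\ell_k\le CN_k$. Sum the right inequality from $\tau_k-\eta$, where $Z_k\le0$. This gives $M_k\le CN_k(\ell_k+\eta)$. If $\rho_k=0$ then $\ell_k=0$. So in all cases
\begin{equation}\label{eq:R3}
\frac{(M_k)_+}{CN_k}-\eps\le\ell_k\le C\sqrt{(M_k)_+}+o(1)N_k+C\eps .
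\end{equation}

\emph{Step 5: the equation for $M$.} By maximality,
\[
\nabla_sZ_k(t_k)\le\nabla_sM_k\le\nabla_sZ_k(t_{k+1}),
\]
and \eqref{eq:time} gives $t_{k+1}-t_k=o(1)N_k+O(\eps)$. Hence \eqref{P2}, \eqref{P3} and \eqref{eq:R3} yield
\[
\nabla_sM_k=Y_k-\kappa\ell_k+o(1)(N_k+N_{k+1})+O(\eps).
\]
Since $1/L\le N_k$, this relation and \eqref{eq:R1} imply $N_{k+1}^2\le CN_k^2+o(1)N_kN_{k+1}$. So $N_{k+1}\le CN_k$, and
\begin{equation}\label{eq:R2}
\nabla_sM_k=Y_k-\kappa\ell_k+o(1)N_k+O(\eps).
\end{equation}

\emph{Step 6: sliding.} For small $\delta$, the relations \eqref{eq:R1}, \eqref{eq:R3} and \eqref{eq:R2} are the hypotheses of Lemma \ref{lem:relay}. There is thus $K_1$, independent of $\delta$, such that $N_k\le K_1\eps$ for all $k\in\cK$ with $s_k\ge K_1N_0$. By \eqref{eq:N0} we can now fix $\delta<T-t_*$ so small that this applies on
\[
J=\big(a\delta/(8b),\,a\delta/(4b)\big),
\]
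and that the factor $o(1)$ in \eqref{eq:R1} is at most $\nu/4$. For $s_k,s_l\in J$, \eqref{eq:R1} becomes $|\Delta-2\Sigma|\le\Delta/4+C\eps$. With $K=12C$, this gives $\frac13\le\Sigma/\Delta\le\frac23$ whenever $\Delta\ge K\eps$.

Take as families the layers which fire and those which do not. We have just proved (ii). A layer of the first family fires no later than $t_*+\delta/2$. By \eqref{P0}, it has $z_k\ge\gamma\delta/8$ on $I=(t_*+3\delta/4,t_*+\delta)$. This is (i). The set $\mathcal U$ is the open ball of radius $\iota(\delta)$ around the configuration of Proposition \ref{prop:contact}, and $\eps_0=\iota(\delta)$.
\end{proof}

\section{The large depth limit for arbitrary data}\label{sec:limit}

In this section the dimensions and the data are arbitrary, and runs need not be tied. We first show that adjoint gradients obey a chain rule, that is, they are conservative in the sense of \cite{bolte}. The argument follows \cite{marx}.

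\begin{lemma}[Chain rule]\label{lem:chain}
If $\pi$ is admissible, then $R$ is Lipschitz and, for almost all $t$,
\[
\dot R(t)=\langle G,\dot\theta(t)\rangle_{L^2(\pi)}\qquad\text{for all }G\in\cD(t).
\]
\end{lemma}

\begin{proof}
By Gr\"onwall's lemma each $H_i$ is Lipschitz in $(s,t)$. For fixed $\omega=(r,\theta)$, the functions $\theta$, $H_i(r,\cdot)$, $z_i=WH_i(r,\cdot)$ and $\sigma(z_i)$ are Lipschitz in time. At a time where all are differentiable, a coordinate of $z_i$ which vanishes has zero derivative. Hence $\frac d{dt}\sigma(z_i)=\alpha\dot z_i$ for every $\alpha\in\partial\sigma(z_i)$.

The set of such pairs $(\omega,t)$ is Borel. By Fubini's theorem, for almost every $t$ it contains $\pi$-almost every $\omega$. Fix such a $t$ and any selections $\alpha_i$. By dominated convergence in the integral form of \eqref{eq:relaxed}, $U_i(s)=\partial_tH_i(s,t)$ exists for every $s$, and
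\[
U_i(s)=\int_{\{r\le s\}}\big(\dot V\sigma(z_i)+V\alpha_i\dot WH_i(r,t)+V\alpha_iWU_i(r)\big)\,d\pi .
\]
Differentiate the Lipschitz function $P_i\cdot U_i$ in $s$, using \eqref{eq:adj}. The terms containing $U_i$ cancel, and integration over $[0,1]$ leaves
\[
(H_i(1,t)-y_i)\cdot U_i(1)=\int P_i(r)\cdot\big(\dot V\sigma(z_i)+V\alpha_i\dot WH_i(r,t)\big)\,d\pi .
\]
Summing over $i$ gives the claim.
\end{proof}

To a run, interpolated linearly in time, we associate the measure $\pi^L=\frac1L\sum_k\delta_{\omega_k}$, where $\omega_k=(s_k,\theta_k(\cdot))$.

\begin{theorem}\label{th:limit}
Fix the data and $T>0$. Consider a sequence of runs with $\eta+1/L\to0$ and $\max_k|\theta_k(0)|\le B_0$. Then the weights are uniformly bounded on $[0,T]$, and along a subsequence $\pi^L$ converges weakly to an admissible measure $\pi$. For any such subsequence, the hidden states converge to the solutions of \eqref{eq:relaxed}, uniformly in depth, in time and over bounded sets of inputs. Moreover, for almost all $t\in[0,T]$,
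\begin{equation}\label{eq:flow}
-\dot\theta(t)\in\overline{\mathrm{conv}}\,\cD(t)\quad\text{in }L^2(\pi;\Theta),\qquad\dot R(t)=-\int|\dot\theta(t)|^2\,d\pi .
\end{equation}
\end{theorem}

\begin{proof}
Assume for now that the weights are uniformly bounded. Then so are the $h_{i,k}$, $p_{i,k}$ and $G_k$. The measures $\pi^L$ are thus carried by a fixed compact set $\Omega$, and a subsequence converges to an admissible $\pi$. The interpolated hidden states are uniformly Lipschitz in $(s,t,x)$ on bounded sets. Each of their limit points solves \eqref{eq:relaxed}, whose solution is unique, so they converge.

Let $\psi\colon\Omega\to\Theta$ be continuous and put $\Phi^L(t)=\frac1L\sum_k\langle G_k(\eta\lfloor t/\eta\rfloor),\psi(\omega_k)\rangle$. Fix $t$ and take a subsequence realizing $\limsup\Phi^L(t)$. Along a further subsequence the $p_{i,k}$ converge uniformly in depth, and the matrix-valued measures $\frac1L\sum_k\alpha_{i,k}\delta_{\omega_k}$ converge. Their entries lie between $0$ and $\pi^L$, so their limits have the form $\alpha_i\pi$ with entries in $[0,1]$.

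The preactivations converge uniformly on $\Omega$. A diagonal entry of $\alpha_i$ is therefore $1$ almost everywhere on the open set where the limiting preactivation is positive, and $0$ where it is negative. So the $\alpha_i$ are selections of $\partial\sigma$, and the limits of the $p_{i,k}$ solve \eqref{eq:adj}. It follows that
\[
\limsup\Phi^L(t)\le\sup_{G\in\cD(t)}\langle G,\psi\rangle_{L^2(\pi)} .
\]
By \eqref{eq:gd} and Fatou's lemma, for $t_1<t_2$,
\[
\langle\theta(t_1)-\theta(t_2),\psi\rangle_{L^2(\pi)}=\lim\int_{t_1}^{t_2}\Phi^L\,dt\le\int_{t_1}^{t_2}\limsup\Phi^L\,dt .
\]
Thus $-\langle\dot\theta(t),\psi\rangle\le\sup_{G\in\cD(t)}\langle G,\psi\rangle$ for almost all $t$. This holds simultaneously for a countable set of $\psi$ dense in $L^2(\pi;\Theta)$. Since $\cD(t)$ is bounded, the Hahn--Banach theorem gives the inclusion in \eqref{eq:flow}. The identity of Lemma \ref{lem:chain} extends to the closed convex hull of $\cD(t)$, and $G=-\dot\theta(t)$ gives the energy identity.

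It remains to bound the weights. Wherever \eqref{eq:flow} has been established, it gives $\|\theta(t)\|_{L^2(\pi)}\le B_0+\sqrt{TR(0)}$. So eventually $\frac1L\sum_k|\theta_k(t)|^2\le B_1$, uniformly in $t$, with $B_1$ depending only on $B_0$, $T$ and the data. By the discrete Gr\"onwall lemma, this average bound controls all $h_{i,k}$ and $p_{i,k}$. Hence $|G_k|\le C_1|\theta_k|$, with $C_1$ depending on the same quantities, and $|\theta_k(t)|\le B_2:=B_0e^{C_1(T+1)}$.

Now freeze each run at the first step where $\max_k|\theta_k|>B_2+1$. Suppose that this happens along a subsequence, at times tending to some $T'\le T$. The frozen runs are bounded and uniformly Lipschitz, and the preceding argument applies to them on $[0,T')$. They thus eventually obey the bound $B_2$ up to their freezing times, a contradiction.
\end{proof}

\section{Consequences: divergence of the weights and growth of the width}\label{sec:cons}

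We return to the setting of Theorem \ref{th:osc}. The set $\mathcal U$ is open and contains a point with $V^0=0$. So, for an open set of data, the conclusions below hold with positive probability under the initialization $V_k=0$, $W_k=W$ Gaussian.

\begin{corollary}\label{cor:tv}
After decreasing $\eps_0$, there is $c_1>0$ such that, for every run in Theorem \ref{th:osc} and every $t\in I\cap\eta\NN$,
\[
\#\{k:|\theta_{k+1}(t)-\theta_k(t)|\ge c_1\}\ge\frac{c_1}{\eta+1/L}.
\]
In particular, if $\eta\le1/L$, then $\sum_k|\theta_{k+1}(t)-\theta_k(t)|$ is of order $L$.
\end{corollary}

\begin{proof}
The interval $J$ contains of the order of $1/\eps$ disjoint blocks of layers of length at least $K\eps$. Each contains two consecutive layers from different families, for which $|z_{k+1}-z_k|\ge c_0$. Weights and hidden states are bounded, and $|e_{k+1}-e_k|=O(1/L)$. So $|w_{k+1}-w_k|$ is bounded below.
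\end{proof}

\begin{corollary}\label{cor:width}
The objects in Theorem \ref{th:osc} can be chosen so that the following holds for every point of $\mathcal U$, every sequence of tied runs from this point with $\eta+1/L\to0$, and every $t\in I$.
\begin{enumerate}
\item[(i)] No subsequence of the functions $s\mapsto\theta_{\lfloor Ls\rfloor}(t)$ converges in measure.
\item[(ii)] For any limit $\pi$ given by Theorem \ref{th:limit} and almost every $s\in J$, the field $F_{s,t}$ is not of the form $h\mapsto V\sigma(Wh)$ with $m$ neurons.
\end{enumerate}
Hence the limiting hidden states are not the flow of any equation \eqref{eq:node} of width $m$ with bounded measurable weights.
\end{corollary}

\begin{proof}
Pass to the limit in Theorem \ref{th:osc} on each subinterval of $J$, using the uniform convergence of the hidden states. For almost every $s\in J$, the measure $\pi_s$ gives mass at least $1/3$ to each of the sets
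\begin{equation}\label{eq:two}
\{w^1(t)\cdot H_n(s,t)\ge c_0\}\qquad\text{and}\qquad\{w^1(t)\cdot H_n(s,t)\le0\}.
\end{equation}
Convergence in measure along a subsequence would make the law of $\theta(t)$ under $\pi_s$ a Dirac mass. This proves (i).

With $\varphi$ as in (G4),
\[
\varphi\cdot\big(F_{s,t}(h)+F_{s,t}(-h)\big)=\int\sum_{j=1}^m(\varphi\cdot v^j(t))\,|w^j(t)\cdot h|\,d\pi_s=\int|u\cdot h|\,d\mu(u),
\]
where $\mu$ is a measure on the lines of $\RR^d$, each represented by a unit vector $u$. By \eqref{eq:close}, the weights involved are within $o(1)$ of $\bar\theta(0,t_*)$. If $\delta$ was chosen small enough, (G4) shows that the $m$ neurons contribute nonzero positive measures with disjoint supports. Also, two collinear values of $w^1$ are positive multiples of each other, so by \eqref{eq:two} the first neuron contributes at least two lines. The support of $\mu$ thus has at least $m+1$ points.

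A finite signed measure on lines is determined by the function $h\mapsto\int|u\cdot h|\,d\mu$ (injectivity of the cosine transform, \cite[Section 3.5]{schneider}). For a field with $m$ neurons this measure is supported on at most $m$ points. This proves (ii). The last assertion follows because the flow of a field which is uniformly Lipschitz in $h$ determines this field at almost every depth.
\end{proof}

\begin{remark}[Gradient flow]
All constants are uniform as $\eta\to0$. At fixed large $L$, the conclusions of Theorem \ref{th:osc} and Corollary \ref{cor:tv} therefore pass, with $\eps=2/L$, to every limit of gradient descent with vanishing step size. The oscillations are not caused by the time discretization.
\end{remark}

\begin{remark}[Trained input and output maps]\label{rem:io}
Let $h_0=E_{\rm in}x$ and let the output be $E_{\rm out}h_L$. Suppose that both matrices start at the identity and are trained with step $\lambda\eta$. Theorem \ref{th:osc} and Corollary \ref{cor:tv} still hold for $\lambda\le\iota(\delta)$. Indeed, the boundary conditions for $h$ and $p$ change by $O(\lambda)$, as do their time differences. The only new term in Step 4 of Lemma \ref{lem:exp} is $\eta\nabla_t^2e_0=O(\lambda\mu)$. So that lemma is unchanged. After rescaling inputs, labels and time, this covers both matrices trained with step $\eta$ from a large multiple of the identity.
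\end{remark}

\section{Conclusion}

For the ReLU activation, identical layers and generic data do not ensure that a trained residual network discretizes a neural ODE of the same architecture. Measure-valued weights are enough to describe every limit, and on an open set of problems they are necessary.

Our open set is small, and the proof does not say how often oscillations occur on natural data, or whether they last until training converges. Remark \ref{rem:io} does not cover input and output maps of unit size trained at the full rate, the choice made in \cite{marion24}. We also do not know when the limit in Theorem \ref{th:limit} is unique, or whether the limiting width can be arbitrarily large for blocks of width one.

\appendix

\section{Technical results}\label{sec:app}

In the first lemma, $O(t^j)$ stands for $t^j$ times a $C^2$ function of $(s,t)$.

\begin{lemma}[Short time expansion]\label{lem:taylor}
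Let $d=6$ and $m=1$. There exist six samples and a unit vector $u$, with $u\cdot x_i>0$, such that the linear flow $(v,w)$ started from $(0,u)$ satisfies $v\cdot w=\lambda t+O(t^2)$ with $\lambda<0$, and
\begin{gather*}
\xi_0\cdot w=1+O(t^4),\qquad\xi_2\cdot w=t^2+O(t^4),\qquad\xi_3\cdot w=st^3+O(t^4),\\
\xi_4\cdot w=t^4\big(-\tfrac{\hat a}8+\hat bs-\tfrac{\hat c}2s^2\big)+O(t^5),
\end{gather*}
for some vectors $\xi_j$ and some $\hat a,\hat b,\hat c>0$ with $\hat b^2=\frac32\hat a\hat c$.
\end{lemma}

\begin{proof}
Put $A=\sum_i(y_i-x_i)x_i^\top$, $S=\sum_ix_ix_i^\top$, and
\[
v_1=Au,\qquad g=A^\top Au,\qquad\lambda=u\cdot Au,\qquad\mu=|Au|^2,\qquad\varsigma=u\cdot Su .
\]

\emph{Choice of the data.} We arrange that $\lambda<0$ and that
\begin{equation}\label{eq:basis}
u,\quad v_1,\quad A^\top u,\quad g,\quad Su,\quad A^\top Ag
\end{equation}
is a basis. Complete $f_0=u=(1,\dots,1)/\sqrt6$ to an orthonormal basis $f_0,\dots,f_5$. Let $A$ send these vectors to $f_1$, $0$, $f_0$, $f_1+f_4$, $f_4$, $0$. The vectors in \eqref{eq:basis} other than $Su$ are then $f_0$, $f_1$, $f_2$, $f_0+f_3$, $2f_0+3f_3+f_4$, which are independent. Subtracting a small positive multiple of the identity from $A$ preserves independence and makes $\lambda<0$.

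Take for $x_i$ positive multiples of the canonical basis vectors. Then $Su$ can be any vector with positive entries, and we choose it outside the span of the other five. The $y_i$ are determined by $A$.

\emph{Terms up to order three.} In this proof, the subscript $j$ on $v,w,\Gamma$ denotes the coefficient of $t^j$, and a dot denotes $\partial_t$. We have $\dot v=-\Gamma w$, $\dot w=-\Gamma^\top v$ and $\Gamma_0=-A$. So the first coefficient of $v$ is indeed $Au$, while $w_0=u$, $w_1=0$, $w_2=g/2$. Up to $O(t^2)$,
\[
h_i=x_i+ts(u\cdot x_i)v_1,\qquad p_i=x_i-y_i+t(u\cdot x_i)v_1+t(1-s)\big(v_1\cdot(x_i-y_i)\big)u .
\]
Hence $\Gamma_1=v_1(Su)^\top-(1-s)ug^\top-sv_1v_1^\top$, and
\begin{align*}
2v_2&=-\Gamma_1u=(1-s)\mu u+(s\lambda-\varsigma)v_1,\\
3w_3&=A^\top v_2-\Gamma_1^\top v_1=\big[\tfrac\mu2A^\top u-\mu Su+(\lambda-\tfrac\varsigma2)g\big]+s\big[\mu v_1-\tfrac\mu2A^\top u-\tfrac\lambda2g\big].
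\end{align*}
The vectors $u$, $g$ and the two brackets are independent. Duality gives $\xi_0$, $\xi_2$ and $\xi_3$.

\emph{Order four.} Let $\xi$ satisfy
\[
\xi\cdot u=\xi\cdot g=0,\qquad\xi\cdot v_1=\xi\cdot Su=1,\qquad\xi\cdot A^\top u=2 .
\]
Then $\xi\cdot w=O(t^4)$, $A\xi\cdot u=2$ and $A\xi\cdot v_1=0$. By \eqref{eq:Gs}, $\partial_s\Gamma=w\dot w^\top-\dot vv^\top$. Since $w\cdot\dot w=v\cdot\dot v$, this gives
\begin{align}
\partial_s\dot v&=-(v\cdot\dot v)w+(v\cdot w)\dot v-\Gamma\partial_sw,\label{eq:vs}\\
\partial_s\dot w&=(v\cdot\dot v)v-(v\cdot w)\dot w-\Gamma^\top\partial_sv.\label{eq:ws}
\end{align}
Here $v\cdot\dot v=\mu t+\frac32\mu(\lambda-\varsigma)t^2+O(t^3)$, $v\cdot w=\lambda t+O(t^2)$ and $\partial_sw=O(t^3)$. The coefficient of $t^2$ in \eqref{eq:vs}, tested against $A\xi$, is
\[
3A\xi\cdot\partial_sv_3=-3\mu(\lambda-\varsigma)+2\lambda\mu(1-s).
\]
Note that $\Gamma_1\xi=(1-s)v_1$ is orthogonal to $\partial_sv_2=\frac12(\lambda v_1-\mu u)$. The coefficient of $t^3$ in \eqref{eq:ws}, tested against $\xi$, is therefore
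\[
4\,\xi\cdot\partial_sw_4=\tfrac\mu2(s\lambda-\varsigma)+\tfrac32\mu(\lambda-\varsigma)+A\xi\cdot\partial_sv_3=\mu\big(\tfrac76\lambda-\varsigma-\tfrac16\lambda s\big).
\]
So $-\xi\cdot\partial_sw_4=\hat b-\hat cs$, where $\hat b=\frac\mu4(\varsigma-\frac76\lambda)>0$ and $\hat c=-\frac{\mu\lambda}{24}>0$. Set $\hat a=2\hat b^2/(3\hat c)$.

It remains to adjust $\xi\cdot w_4$ at $s=0$. Let $\mathcal E$ be the span of the first five vectors in \eqref{eq:basis}. The matrix sending $h_i(0)$ to $h_i(1)$ is $\Phi=I+\phi(t)u^\top+O(t^3)$, with $\phi(t)\in\mathrm{span}\{u,v_1\}$, and $\Gamma(0,t)=\Phi^\top((\Phi-I)S-A)$. So at $s=0$ the matrices $\Gamma_1$ and $\Gamma_2$ have their columns in $\mathrm{span}\{u,v_1\}$ and their rows in $\mathcal E$. From
\[
3v_3=\tfrac12Ag-\Gamma_2u,\qquad4w_4=A^\top v_3-\Gamma_1^\top v_2-\Gamma_2^\top v_1,
\]
we get $w_4(0)\in\frac1{24}A^\top Ag+\mathcal E$. The value of $\xi\cdot A^\top Ag$ is still free. Choose it so that $\xi\cdot w_4(0)=\hat a/8$, and take $\xi_4=-\xi$.
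\end{proof}

The second lemma says that a relay with square root damping reaches its sliding regime after a finite depth, even with small relative errors.

\begin{lemma}[Damped relay]\label{lem:relay}
Given $\nu,\kappa,C>0$, there exist $\zeta,K_1>0$ with the following property. Let $\eps\ge1/L$, and let $(M_k,Y_k,\ell_k)_{0\le k\le\bar k}$ be real numbers with $\ell_k\ge0$. Put $\rho_k=\one\{M_k>0\}$ and $N_k=(\frac12Y_k^2+\nu|M_k|)^{1/2}+\eps$. Assume that, for all $k\le l$ for which the terms are defined,
\begin{gather*}
\Big|Y_l-Y_k-\frac\nu L\sum_{k\le j<l}(1-2\rho_j)\Big|\le\zeta(N_k+s_l-s_k)+C\eps,\\
|\nabla_sM_k-Y_k+\kappa\ell_k|\le\zeta N_k+C\eps,\\
\frac{(M_k)_+}{CN_k}-\eps\le\ell_k\le C\sqrt{(M_k)_+}+\zeta N_k+C\eps .
\end{gather*}
Then $N_k\le K_1\eps$ whenever $s_k\ge K_1N_0$.
\end{lemma}

\begin{proof}
We first show that there is an integer $p$ such that, for $\zeta=1/p$, the following holds.
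\begin{quote}
$(*)$ If $N_k\ge p\eps$, $l>k$ and $N_j>N_k/2$ for $k\le j<l$, then $s_l-s_k\le pN_k$ and $N_l\le2N_k$.
\end{quote}
Otherwise, take for each $p$ a counterexample with $l$ minimal, and shift indices so that $k=0$. Divide $s,Y,\ell,\eps$ by $N_0$, and $M$ by $N_0^2$. This preserves the three inequalities. Now $N_0=1$, the mesh is at most $\eps\le1/p$, and $\frac12<N_j\le2$ for $j<l$. Moreover $s_l>p$ or $N_l>2$.

Along a subsequence, $s_l\to S\in[0,\infty]$. The interpolants of $M$ are uniformly Lipschitz. Those of $Y$ differ from $\nu$-Lipschitz functions by errors tending to zero locally uniformly. So we may assume that $(M,Y)$ converges locally uniformly, up to the endpoint if $S<\infty$, and that $(\rho,\ell)$ converges weakly-$*$. Almost everywhere, the limit satisfies
\[
Y'=\nu(1-2\rho),\qquad M'=Y-\kappa\ell,\qquad\frac{M_+}{2C}\le\ell\le C\sqrt{M_+},
\]
with $\rho=1$ on $\{M>0\}$ and $\rho=0$ on $\{M<0\}$.

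Let $E=\frac12Y^2+\nu|M|$, so that $E(0)=1$ and $E\ge\frac14$. Almost everywhere on $\{M=0\}$ we have $M'=\ell=0$, hence $Y=0$. On each of the three sets defined by the sign of $M$ we thus find
\[
E'=-\nu\kappa\ell\le-\frac{\nu\kappa}{2C}M_+ .
\]
If $S<\infty$, then $N_l>2$ for large $p$ and $E(S)\ge4$, which is impossible. So $S=\infty$. The function $M_+$ is then integrable and Lipschitz, and it tends to zero. For large $s$ it follows that $\kappa\ell\le\frac18$, and that $|Y|\ge\frac12$ wherever $M\ge0$.

Suppose that $M(s)\ge0$ and $Y(s)\ge\frac12$ for a large $s$. Then $M'\ge\frac18$ on $[s,s+\frac1{4\nu}]$, and $M$ reaches $\frac1{32\nu}$, contradicting $M_+\to0$. So for large $s$, $M\ge0$ implies $Y\le-\frac12$. In particular $M$ is negative at some large $s$. While it is negative, $M'=Y$ and $Y'=\nu$, so it returns to zero with $Y\ge0$. This contradiction proves $(*)$.

Starting from any $k$, apply $(*)$ up to the first index where $N$ is halved, and repeat. As long as $N\ge p\eps$, this shows that $N$ stays below $2N_k$, and that the depth elapsed is at most $2pN_k$. So any index $l$ with $s_l>2pN_0$ is preceded by, or equal to, an index where $N<p\eps$.

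The three inequalities also give $N_{j+1}\le C_1N_j$, with $C_1\ge1$ depending only on $\nu,\kappa,C$. Any later stretch of indices on which $N\ge p\eps$ therefore begins below $C_1p\eps$, and stays below $2C_1p\eps$. We may take $K_1=3C_1p$.
\end{proof}

\end{document}
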